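# A Constant-Factor Approximation for Changeover Savings in Arborescences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Minimum Changeover Cost Arborescence problem asks for a spanning arborescence of an arc-colored digraph that minimizes the costs paid at pairs of consecutive arcs. Its optimum is very hard to approximate. We prove that the achievable *saving* can be approximated. For every digraph and arbitrary non-negative savings on pairs of consecutive arcs, a deterministic polynomial-time algorithm finds a spanning arborescence with at least 1/1152 of the maximum saving. Hence a constant fraction of the gap between a combinatorial upper bound and the minimum changeover cost can always be closed. The proof rests on a structure theorem: the pairs of arcs that exclude each other from an arborescence are described by a level function and one laminar family. The same theorem gives a randomized $O(\Delta)$-approximation for maximizing non-negative weights on arbitrary pairs of arcs, where $\Delta$ is the maximum in-degree. For rewards on three consecutive arcs, no constant ratio is possible unless P = NP.

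*Keywords:* network optimization, changeover cost, quadratic arborescence, approximation algorithms, dominators

## 1. Introduction

Let $G=(N,A)$ be a digraph with $n$ nodes, $m$ arcs and a root $r$ from which every node is reachable. Parallel arcs are allowed. An *arborescence* is always spanning and rooted at $r$, and is identified with its arc set. A *transition* is a pair $(a,b)$ of arcs $a=(u,v)$, $b=(v,w)$. Its *middle node* is $v$ and its *last node* is $w$. In the Minimum Changeover Cost Arborescence problem (MinCCA) [11, 12], each arc $a$ has a color $c(a)$ and the transition $(a,b)$ costs $d_{c(a),c(b)}\ge 0$. The goal is an arborescence $T$ whose transitions have minimum total cost $d(T)$.

Galbiati, Gualandi, Traversi and Baumann [12] show that MinCCA is very hard to approximate, and then attack it with heuristics and branch-and-cut. This leaves open whether an efficient algorithm can promise anything on every instance. We show that it can, if a solution is measured by how much it saves.

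Let $q_b$ be the largest cost of a transition with second arc $b$, with $q_b=0$ if $b$ leaves $r$. Put $s(a,b)=q_b-d_{c(a),c(b)}\ge0$. Then
$$d(T)=q(T)-s(T),\tag{1}$$
where $q(T)=\sum_{b\in T}q_b$ and $s(T)$ is the sum of $s$ over the transitions of $T$. The first term is linear and can be optimized by Edmonds' algorithm [7]. We call the maximization of $s(T)$, for an arbitrary non-negative function $s$ on transitions, the Maximum Changeover Saving Arborescence problem (MaxCSA).

Changeover costs derive from the reload costs of Wirth and Steffan [19]. Gözüpek et al. give further hardness results for MinCCA and algorithms for restricted costs or graphs [15], and study its parameterized complexity [14]. Similar objectives occur in the adjacent-only quadratic spanning tree problem (see [6]) and as grandparent scores in dependency parsing [2]. We know of no earlier constant-factor approximation for MaxCSA on general digraphs. On acyclic digraphs the task is easy, because any arcs with distinct heads extend to an arborescence. In general, however, linearly many transitions with different middle and last nodes can be individually feasible and pairwise exclusive.

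Section 2 shows that MaxCSA is APX-hard and that, unless P = NP, its analogue for three consecutive arcs has no constant ratio. Section 3 proves the structure theorem (Theorem 2). Section 4 contains the main result, a 1152-approximation for MaxCSA (Theorem 3), together with its consequences for MinCCA and for arbitrary non-negative weights on pairs of arcs. Section 5 shows that the linear relaxation of [12] can overestimate the saving by a factor $n/8$. Section 6 concludes.

## 2. Complexity

For fixed $\lambda\geq1$, let MaxCSA$_\lambda$ be the variant in which non-negative rewards are attached to paths with $\lambda$ arcs. The case $\lambda=1$ is polynomial [7], and $\lambda=2$ is MaxCSA.

We reduce from Label Cover. An instance is a bipartite graph with sides $I,J$ and no isolated vertices, labels $1,\dots,\kappa$, and a relation $R_e$ on pairs of labels for each edge $e$. The goal is a labeling that satisfies as many edges as possible. No constant ratio is achievable unless P = NP [1, 18].

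For a non-empty set $E$, the *ladder* on $E$ consists of two directed paths
$$x_1,V_1,x_2,V_2,\dots,x_\kappa,V_\kappa\qquad\text{and}\qquad W_1,y_1,W_2,y_2,\dots,W_\kappa,y_\kappa .$$
Here $V_\beta$ is a sequence of nodes $v_{\beta,e}$ and $W_\beta$ a sequence of nodes $w_{\beta,e}$, one for each $e\in E$. The ladder also has the *rungs of stage* $\beta$, namely $(x_\beta,y_\beta)$ and all arcs $(v_{\beta,e},w_{\beta,e})$.

A path from $x_1$ to $y_\kappa$ uses exactly one rung. If this rung has stage $\beta$, the path contains $V_\gamma$ for all $\gamma<\beta$ and $W_\gamma$ for all $\gamma>\beta$. Therefore:

$(*)$ the path can avoid both $v_{\gamma,e}$ and $w_{\gamma,e}$ only if $\gamma=\beta$.

Given a Label Cover instance, build for each $j\in J$ a ladder on the edges at $j$. Join the ladders in series from $r$ to a new node $t$, entering each at $x_1$ and leaving it at $y_\kappa$. For each $i\in I$ add a node $i$ and, for each label $\alpha$, a node $i_\alpha$ with arcs $(t,i_\alpha)$ and $(i_\alpha,i)$. For each edge $e$ at $i$ and each $\beta$, add the arc $(i,v_{\beta,e})$. Give reward 1 to the path $i_\alpha,i,v_{\beta,e},w_{\beta,e}$ whenever $(\alpha,\beta)\in R_e$.

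**Theorem 1.** *Unless P = NP, MaxCSA is not approximable within $\mathrm e/(\mathrm e-1)-\varepsilon$ for any $\varepsilon>0$, and MaxCSA$_\lambda$ is not approximable within any constant for any fixed $\lambda\ge3$.*

*Proof.* For the first claim, consider the problem of covering the most elements with $k$ sets of a given family, which has the stated hardness [8]. Join $r$ to a node for each set, each set to $k$ nodes $v_1,\dots,v_k$, and each $v_i$ to a node for each element. Give saving 1 to the transition $S\to v_i\to w$ when $w\in S$. Choosing parents for the $v_i$ is then choosing $k$ sets, and the best resulting saving is the number of covered elements.

For $\lambda=3$ use the construction above. In an arborescence, the path from $r$ to $t$ crosses every ladder. Label $j$ by the stage of the rung used in its ladder, and label $i$ by $\alpha$ if its parent is $i_\alpha$. The nodes of a rewarded path are proper descendants of $t$, so they are not on the path from $r$ to $t$. By $(*)$, each edge yields at most one reward, and only if it is satisfied.

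Conversely, given a labeling, cross each ladder by the rung $(x_\beta,y_\beta)$ of its label. Attach each $i$ to $t$ through its label, add the rewarded path of every satisfied edge, and extend to an arborescence. Thus the reduction preserves values. For $\lambda>3$, replace each arc $(t,i_\alpha)$ by a path of $\lambda-3$ arcs and prepend it to the rewarded paths. □

## 3. Conflicts between Arcs

From now on we delete all arcs that belong to no arborescence.

### 3.1. Flat digraphs

A node $x$ *dominates* $z$ if every path from $r$ to $z$ contains $x$. A digraph is *flat* if no node other than $r$ dominates another node. The following is a version of the derived graph construction described in [13].

**Lemma 1.** *In polynomial time we can change the tails of arcs to obtain a flat digraph $G'$ with the same arborescences as $G$. For each transition $(a,b)$ of $G$, either $(a,b)$ is a transition of $G'$, or the heads of $a$ and $b$ lie in different weak components of $G'-r$.*

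*Proof.* Suppose that $x\ne r$ dominates other nodes, and let $X$ be the set of these nodes. Every arc entering $X$ leaves $x$. No arc goes from $X$ to $x$, since it would be in no arborescence. Give tail $r$ to the arcs entering $X$, and tail $x$ to the arcs leaving $X$.

An arborescence is an acyclic choice of one entering arc for each node other than $r$. An old cycle that meets both $X$ and its complement enters $X$ once, from $x$, and so shortens to a new cycle. Other old cycles are unchanged. Conversely, in an old arborescence all nodes of $X$ descend from $x$, so a new cycle would expand to a closed walk in it. Hence the arborescences are unchanged.

The number of arcs leaving $r$ increases, so after at most $m$ steps the digraph is flat. If a step destroys a transition, exactly one of its two heads is in $X$. After the step, $X$ is adjacent to no outside node except $r$. Finally, no step merges components of the digraph minus $r$, because $x$ and $X$ were in the same component. □

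In Sections 3 and 4, tails and paths refer to $G'$, while transitions are those of $G$.

We use a theorem of Plehn and of Cheriyan and Reif [4], in the form given in [13]. *In a flat digraph, the nodes other than $r$ can be numbered in polynomial time so that each has either an entering arc from $r$, or entering arcs from both a smaller and a larger node.* Identify nodes with their numbers. Every node $z\neq r$ is then reached from $r$ by an *increasing* path and by a *decreasing* path, where $r$ itself is ignored in comparisons.

For distinct nodes $x,y\ne r$, let $\mathrm{Dom}(x,y)$ be the set of nodes $z$ such that every path from $r$ to $z$ contains $x$ or $y$. It contains $x$ and $y$ but not $r$. (Such two-node cuts also underlie the reachability oracle of [5].)

**Lemma 2.** *Let $x'\le x<y\le y'$.*

*(a) Every $z\in\mathrm{Dom}(x,y)$ satisfies $x\le z\le y$. If moreover $z\notin\{x,y\}$, then all in-neighbors of $z$ are in $\mathrm{Dom}(x,y)$. If $z,z'\in \mathrm{Dom}(x,y)$, then $\mathrm{Dom}(z,z')\subseteq\mathrm{Dom}(x,y)$.*

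*(b) If $\mathrm{Dom}(x',y)\cap\mathrm{Dom}(x,y)$ contains a node other than $y$, then $x\in\mathrm{Dom}(x',y)$. If $\mathrm{Dom}(x,y')\cap\mathrm{Dom}(x,y)$ contains a node other than $x$, then $y\in\mathrm{Dom}(x,y')$.*

*(c) $\mathrm{Dom}(x',y)\cap\mathrm{Dom}(x,y')\subseteq\mathrm{Dom}(x,y)$.*

*Proof.* (a) Nodes below $x$ are reached by increasing paths, and nodes above $y$ by decreasing paths, that avoid $x$ and $y$. The other claims follow from the definition.

(b) Assume $x'<x$, since otherwise there is nothing to prove, and let $z\ne y$ be in both sets. An increasing path to $z$ avoids $y$, so it contains $x$. Its part from $x$ to $z$ avoids $x'$ and $y$. A path to $x$ avoiding $x'$ and $y$ could therefore be continued to $z$, which is impossible. The second claim is symmetric.

(c) Suppose that a path to a node of the intersection avoids $x$ and $y$. It then contains $x'$ and $y'$, so $x'<x$ and $y<y'$. If $x'$ comes after $y'$, replace the part up to $x'$ by an increasing path. The resulting walk avoids $x$ and $y'$, a contradiction. The other case is symmetric. □

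### 3.2. A combinatorial bound

Two arcs $(t,h)$ and $(t',h')$ with $h\ne h'$ *conflict* if $t,t'\in\mathrm{Dom}(h,h')$. No arborescence contains both, since it must enter $h$ or $h'$ from outside $\mathrm{Dom}(h,h')$. Arcs may also be jointly infeasible without any conflict. The next lemma shows that such larger obstructions cost at most one third of the weight.

We use Fulkerson's theorem [10]. *For non-negative arc costs, the minimum cost of an arborescence equals the maximum of $\sum_X y_X$, over non-negative weights $y_X$ on non-empty sets $X\subseteq N\setminus\{r\}$ such that the sets entered by each arc have total weight at most its cost. The maximum is attained with laminar support.*

**Lemma 3.** *Let $F$ be a set of arcs with distinct heads, no two of which conflict, and let $\omega\ge0$ be weights on $F$. In polynomial time we can find an arborescence $T$ with $\omega(F\setminus T)\le\omega(F)/3$.*

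*Proof.* Let $e_h$ be the arc of $F$ with head $h$, if there is one. Give cost $\omega(e_h)$ to every other arc entering $h$, and cost 0 to all remaining arcs. The cost of $T$ is then $\omega(F\setminus T)$. Take a cheapest $T$ and an optimal $y$ with laminar support.

Let $y_X>0$, and call the heads of the arcs entering $X$ its *entries*. Every arc entering $X$ has positive cost. So for each entry $h$ the arc $e_h$ exists, and its tail is in $X$. If $h$ were the only entry, it would dominate that tail, and $e_h$ would be in no arborescence. If $h,h'$ were the only entries, $e_h$ and $e_{h'}$ would conflict. Thus $X$ has at least three entries.

The sets of the support with a given entry $h$ form a chain. An arc that enters the largest of them at $h$ enters all of them, so their total weight is at most $\omega(e_h)$. Summing over $h$ gives $3\sum_Xy_X\le\omega(F)$. □

### 3.3. Levels

Let $H$ be the graph on $A$ whose edges are the conflicts. An arc $(t,h)$ with $t\ne r$ is *rising* if $t<h$ and *falling* otherwise. Its *height* $\eta$ is $h$ in the first case and $-h$ in the second.

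By Lemma 2(a), of two conflicting arcs the one with the larger head is rising and the other is falling. So $H$ is bipartite. Reversing the numbering exchanges the two kinds of arcs and preserves comparisons of heights within each kind. In the proofs below we may therefore assume that a given arc is rising.

**Lemma 4.** *Suppose that $e$ and $e'$ conflict with $f$, that $e$ conflicts with $g$, and that $\eta(e)\le\eta(e')$. Then $e'$ conflicts with $g$ in each of the following cases:*

*(a) $\eta(g)\ge\eta(f)$;*

*(b) $\eta(g)\le\eta(f)$, and $g$ conflicts with an arc $e''$ such that $\eta(e'')>\eta(e')$.*

*Proof.* Let $e=(u,v)$ and $e'=(u',v')$ be rising, and let $f=(t,w)$ and $g=(t',w')$ be falling. Then $w,w'<v\le v'$. Lemma 2(b), applied to the node $t$, gives $v\in\mathrm{Dom}(w,v')$.

(a) Here $w'\le w$. Lemma 2(b), applied to $u$, gives $w\in\mathrm{Dom}(w',v)$. Suppose that a path from $r$ avoiding $w'$ and $v'$ meets $\{w,v\}$, and stop it at its first node in this set. Stopping at $w$ contradicts $w\in\mathrm{Dom}(w',v)$, and stopping at $v$ contradicts $v\in\mathrm{Dom}(w,v')$. Hence $w,v\in\mathrm{Dom}(w',v')$. By Lemma 2(a), $\mathrm{Dom}(w',v')$ contains $\mathrm{Dom}(w,v')$ and $\mathrm{Dom}(w',v)$, and therefore contains $u'$ and $t'$.

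(b) Let $v''$ be the head of $e''$, so that $w\le w'<v\le v'<v''$. Lemma 2(c) gives
$$\mathrm{Dom}(w,v')\cap\mathrm{Dom}(w',v'')\subseteq\mathrm{Dom}(w',v').\tag{2}$$
Lemma 2(b), applied to $t'$, gives $v\in\mathrm{Dom}(w',v'')$. So $v\in\mathrm{Dom}(w',v')$ by (2), and hence $t'\in\mathrm{Dom}(w',v)\subseteq\mathrm{Dom}(w',v')$.

Lemma 2(b), now applied to $v$, gives $v'\in\mathrm{Dom}(w',v'')$. So $u'\in\mathrm{Dom}(w',v'')$ by Lemma 2(a). Since also $u'\in\mathrm{Dom}(w,v')$, (2) gives $u'\in\mathrm{Dom}(w',v')$. □

Part (a) says that heights give a $\Gamma$-free ordering of $H$, as in the theory of totally balanced matrices [17]. Part (b) is the additional property that yields laminarity.

Give level 0 to the isolated vertices of $H$. In every other component, give level 0 to all rising arcs of maximum height, and let the *level* $\ell(e)$ be the distance in $H$ from that set. Let $U(e)$ be the set of arcs of level $\ell(e)-1$ that conflict with $e$.

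**Theorem 2.** *The levels and the sets $U(e)$ are computable in polynomial time and have the following properties.*

*(i) Two arcs conflict if and only if one of them belongs to the set $U$ of the other.*

*(ii) If $f\in U(e)$ and $g\in U(f)$, then $\eta(g)>\eta(e)$.*

*(iii) If $U(e)\cap U(e')\ne\emptyset$ and $\eta(e)\le\eta(e')$, then $U(e)\subseteq U(e')$.*

*In particular, the non-empty sets $U(e)$ form a laminar family $\mathcal L$.*

*Proof.* Conflicts are found by reachability tests. Property (i) holds because $H$ is bipartite and, in each component, level 0 lies on one side.

We prove (ii) by induction on $\ell(e)$. If $\ell(e)=2$, it follows from the choice of level 0. Otherwise take $g'\in U(g)$. By induction $\eta(g')>\eta(f)$. The arcs $f$ and $g'$ conflict with $g$, and $f$ conflicts with $e$. If $\eta(e)\ge\eta(g)$, Lemma 4(a) would make $g'$ conflict with $e$, although their levels differ by three.

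For (iii), let $f\in U(e)\cap U(e')$ and $g\in U(e)$. It suffices to show that $e'$ conflicts with $g$. If $\eta(g)\ge\eta(f)$, this is Lemma 4(a). Otherwise $f$ and $g$ have different heights, so their common level is not 0, and we can take $e''\in U(g)$. By (ii), $\eta(e'')>\eta(e)$. The arcs $e$ and $e''$ conflict with $g$, and $e$ conflicts with $f$, so $e''$ conflicts with $f$ by Lemma 4(a). Thus $e''\in U(f)$, and (ii) gives $\eta(e'')>\eta(e')$. Now Lemma 4(b) applies. □

Let $Q(e)$ be the maximal member of $\mathcal L$ containing $U(e)$, with $Q(e)=\emptyset$ if $U(e)=\emptyset$. All its arcs have level $\ell(e)-1$ and lie in the component of $e$.

We discard the transitions whose two arcs conflict. An ordered pair $(e,f)$ of non-conflicting arcs is *tight* if $f\in Q(e)$, and *loose* otherwise. A tight pair has $\ell(f)=\ell(e)-1$, and its *class* is $\ell(e)\bmod 4$. A set $Z\in\mathcal L$ *serves* the tight pair $(e,f)$ if $U(e)\subseteq Z$ and $f\notin Z$.

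The next lemma is where we use the fact that the arcs of a transition are consecutive.

**Lemma 5.** *(a) If $(a,b)$ is a transition and $a\in Q(b)$, then every arc of $U(b)$ has the same head as $a$.*

*(b) If two tight transitions $(a,b)$ and $(a',b')$ have the same class and the same middle node, then $U(a)\cap U(a')\ne\emptyset$.*

*Proof.* The heads of conflicting arcs $(t,h)$ and $(t',h')$ lie in one weak component of $G'-r$. Indeed, $h$ does not dominate $t$, so some path to $t$ passes through $h'$. In each transition considered here, the two arcs lie in one component of $H$. By Lemma 1 they are therefore still consecutive in $G'$. Write $a=(u,v)$ and $b=(v,w)$.

(a) Let $Q(b)=U(g)$. Since $a\in U(g)\setminus U(b)$, Theorem 2(iii) gives $\eta(g)>\eta(b)$. Assume that $a$ is rising. Then $b$ and $g$ are falling, the head $w'$ of $g$ is smaller than $w$, and $u\in\mathrm{Dom}(w',v)$.

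Let $v'$ be the head of an arc in $U(b)$. Then $v\in\mathrm{Dom}(w,v')$, so $v\le v'$. If $v<v'$, then $u\in\mathrm{Dom}(w,v')$ by Lemma 2(a), and $u\in\mathrm{Dom}(w,v)$ by Lemma 2(c). This would make $a$ and $b$ conflict.

(b) If $\ell(a)=1$, the arcs of $U(a)$ have the same head $w$ as $b$. Then $u\in\mathrm{Dom}(v,w)$, and $a$ conflicts with $b$. Hence $\ell(a)\ge2$, and likewise $\ell(a')\ge2$.

The two levels have equal parity, so we may assume that $a$ and $a'=(u',v)$ are both rising. Take $f\in U(a)$ and $f'\in U(a')$, with heads $x$ and $x'$. By symmetry let $x'\le x$. An arc of $U(f)$ has head $y>v$, by Theorem 2(ii). Lemma 2(b), applied to the tail of $f$, gives $v\in\mathrm{Dom}(x,y)$, and so $u'\in\mathrm{Dom}(x,y)$. Also $u'\in\mathrm{Dom}(x',v)$, so $u'\in\mathrm{Dom}(x,v)$ by Lemma 2(c).

Thus $a'$ conflicts with $f$. By Lemma 4(a), $a$ conflicts with $f'$. These two conflicts give $\ell(a')\le\ell(a)$ and $\ell(a)\le\ell(a')$. Therefore $f\in U(a)\cap U(a')$. □

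## 4. Algorithms and Bounds

### 4.1. From pairs to arborescences

An arborescence *collects* a pair of arcs if it contains both.

**Lemma 6.** *Let $M$ be a set of ordered pairs of distinct non-conflicting arcs, with non-negative weights of total $\omega$. Suppose that distinct arcs occurring in $M$ have distinct heads. In deterministic polynomial time we can find an arborescence that collects weight at least*

*(a) $\omega/48$, if every $(e,f)\in M$ is loose and, whenever $e\in Q(f)$, all arcs of $U(f)$ have the same head as $e$;*

*(b) $\omega/12$, if all pairs are tight of one class $j$, and we are given disjoint members of $\mathcal L$ such that each pair is served by one of them.*

*Proof.* We first retain a subset of $M$ in which no two arcs conflict.

(a) *Ban* each maximal member of $\mathcal L$ independently with probability 1/2. Retain $(e,f)$ if the following three conditions hold:

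- neither $e$ nor $f$ is in a banned set;
- $Q(e)$ is empty or banned;
- $Q(f)$ is empty or banned, or $e\in Q(f)$.

The sets that must be banned contain neither $e$ nor $f$. So these are at most four consistent requirements, and the pair is retained with probability at least 1/16.

Suppose that $g$ and $g'\in U(g)$ both occur in retained pairs. Since $g'$ is in no banned set, $Q(g)$ is not banned. Hence $g$ occurs in a pair $(e,g)$ with $e\in Q(g)$. Then $g'$ has the same head as $e$, so $g'=e$. This is impossible because $e$ and $g$ do not conflict.

(b) Ban each of the given sets independently with probability 1/2. Retain $(e,f)$ if the set serving it is banned and $f$ is in no banned set. This has probability at least 1/4.

First arcs have level congruent to $j$ modulo 4, and second arcs have level congruent to $j-1$. So if $g$ and $g'\in U(g)$ both occur in retained pairs, then $g$ is a first arc and $g'$ is a second arc. But then $U(g)$ lies in a banned set and $g'$ does not, a contradiction.

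In both cases, the method of conditional expectations finds retained pairs of total weight $\omega'$ at least the expectation. Give each arc the total weight of the retained pairs containing it. These arc weights sum to $2\omega'$. Lemma 3 gives an arborescence that misses arcs of weight at most $2\omega'/3$. The pairs it fails to collect weigh at most this much, so it collects at least $\omega'/3$. □

### 4.2. Greedy algorithms

A *plan* is a set of transitions with distinct last nodes, in which transitions with the same middle node have the same first arc. The transitions of an arborescence form a plan. Part (a) below is the greedy algorithm of Fisher, Nemhauser and Wolsey [9].

**Lemma 7.** *The following can be found in polynomial time.*

*(a) In any set of transitions with non-negative weights, a plan with at least half the maximum weight.*

*(b) In any weighted plan, a subset with at least one third of the weight whose arcs have distinct heads.*

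*Proof.* (a) Keep at most one transition for each last node $w$, and let $\pi_w$ be its weight, initially 0. Process the nodes $v$ one at a time. At $v$, choose the entering arc $a$ that increases $\sum_w\pi_w$ the most when transitions with first arc $a$ may replace the current ones.

Let $\pi$ be the final vector and let $M$ be any plan. The increase at $v$ is at least the total amount by which the transitions of $M$ with middle node $v$ exceed the values $\pi_w$ at their last nodes. The increases sum to $\sum_w\pi_w$. Hence $M$ has weight at most $2\sum_w\pi_w$.

(b) Join the middle node of each transition to its last node. Last nodes are distinct, so every subgraph has at most as many edges as nodes. We can therefore color the nodes greedily with three colors. Keep the transitions whose middle nodes have the most valuable color. No remaining last node is a remaining middle node, so the arcs have distinct heads. □

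The next lemma chooses disjoint members of $\mathcal L$. It adapts the preemptive greedy method used for chordal and related graphs by Chekuri and Quanrud [3]. For vectors indexed by $N$, let $|y|$ be the sum of the coordinates. Maxima and positive parts $y^+$ are taken coordinatewise.

**Lemma 8.** *For each $Z\in\mathcal L$, let $\mathcal V_Z$ be a non-empty finite set of non-negative vectors. Suppose that, given $Z$ and $p\ge0$, we can find in polynomial time a vector $y\in\mathcal V_Z$ that maximizes $|(y-p)^+|$ within a factor 2. Then in polynomial time we can find disjoint sets $Z_i\in\mathcal L$ and vectors $y_i\in\mathcal V_{Z_i}$ that maximize $|\max_iy_i|$ within a factor 6.*

*Proof.* Start with $p=0$ and an empty family $\mathcal S$. Process the sets $Z\in\mathcal L$ by non-decreasing size. For $Z$, obtain a vector $y_Z$ from the assumed routine, and call $g_Z=|(y_Z-p)^+|$ its *gain*. Let $\mu$ be the total gain of the members of $\mathcal S$ contained in $Z$. If $g_Z>2\mu$, *accept* $Z$: replace those members by $Z$, and replace $p$ by $\max(p,y_Z)$. By laminarity, the members of $\mathcal S$ remain disjoint. Return the final family and its vectors, and let $\Gamma$ be its total gain.

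For each node $w$, the increases of $p_w$ caused by members of the final family sum to at most $\max_{Z\in\mathcal S}y_Z(w)$. So the value returned is at least $\Gamma$. Each acceptance raises $|p|$ by $g_Z$ and the total gain of $\mathcal S$ by at least $g_Z/2$. So the final $p$ satisfies $|p|\le2\Gamma$.

Make each replaced set a child of the set that replaced it. This gives a forest whose roots form the final family. Each set in the forest contains its children and has at least their total gain. Hence any pairwise disjoint accepted sets have total gain at most $\Gamma$.

Now let $Z_i^*,y_i^*$ be an optimal choice. Let $\mu_i$ be the total gain of the members of $\mathcal S$ inside $Z_i^*$ just after $Z_i^*$ is processed. Whether or not it was accepted, $g_{Z_i^*}\le2\mu_i$. The $Z_i^*$ are disjoint, so $\sum_i\mu_i\le\Gamma$. Since $p$ never decreases, its final value satisfies
$$\Big|\max_iy_i^*\Big|\le|p|+\sum_i|(y_i^*-p)^+|\le2\Gamma+2\sum_ig_{Z_i^*}\le6\Gamma.\qquad\square$$

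### 4.3. The approximation algorithm

**Algorithm 1** (MaxCSA)

1. Compute $G'$, the levels and $\mathcal L$.
2. Apply Lemma 7(a) to the loose transitions, then Lemma 7(b), then Lemma 6(a).
3. For each class $j=0,1,2,3$, do the following.
   - Let $\mathcal V_Z$ consist of one vector for each plan of tight transitions of class $j$ served by $Z$. Its coordinate $w$ is the saving of the transition with last node $w$, or 0 if there is none.
   - Apply Lemma 8. Among the plans returned, keep one best transition for each last node.
   - Apply Lemma 7(b), then Lemma 6(b).
4. Return the best of the five arborescences.

Now we can prove the main result.

**Theorem 3.** *For every rooted digraph and all non-negative savings on its transitions, Algorithm 1 runs in deterministic polynomial time and returns an arborescence with at least $1/1152$ of the maximum saving.*

*Proof.* Let $T^*$ be optimal. Let $\sigma$ be the saving of its loose transitions, and $\sigma_j$ the saving of its tight transitions of class $j$.

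In Step 2, the hypothesis of Lemma 6(a) holds by Lemma 5(a). This step therefore yields saving at least $\sigma/(2\cdot3\cdot48)=\sigma/288$.

Consider Step 3 for class $j$. The routine required by Lemma 8 is Lemma 7(a) with weights $(s(a,b)-p_w)^+$, where $w$ is the last node of $(a,b)$.

Among the sets $U(a)$, for the tight transitions $(a,b)$ of class $j$ in $T^*$, take the maximal ones. They are disjoint by Theorem 2. Each consists of arcs that conflict with an arc of $T^*$, so none contains an arc of $T^*$. Hence each of these transitions is served by exactly one of the maximal sets. It follows that the optimum in Lemma 8 is at least $\sigma_j$, and the transitions that we keep have saving at least $\sigma_j/6$.

These transitions form a plan. Indeed, by Lemma 5(b), two of them with the same middle node cannot be served by disjoint sets. They thus come from the same plan and have the same first arc. Lemmas 7(b) and 6(b) now yield saving at least $\sigma_j/(6\cdot3\cdot12)=\sigma_j/216$.

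The returned arborescence $T$ therefore satisfies
$$s(T^*)=\sigma+\sum_j\sigma_j\le(288+4\cdot216)\,s(T)=1152\,s(T).$$
All steps are polynomial because $|\mathcal L|\le m$ and there are at most $m^2$ transitions. □

To return to MinCCA, let $B=\max_Tq(T)$. This upper bound on the cost of every arborescence is computable by Edmonds' algorithm. It is the mirror image of the Gilmore–Lawler type lower bound of [12].

**Corollary 1.** *For every instance of MinCCA, with optimal cost $\mathrm{opt}$, we can find in polynomial time an arborescence $T$ with*
$$B-d(T)\ \ge\ \frac{B-\mathrm{opt}}{1153}.$$

*Proof.* Let $T_1$ minimize $q$, and let $T_2$ be returned by Algorithm 1. By (1), $B-d(T)$ is the sum of the non-negative terms $B-q(T)$ and $s(T)$. Hence
$$B-\mathrm{opt}\le B-q(T_1)+1152\,s(T_2)\le\big(B-d(T_1)\big)+1152\big(B-d(T_2)\big).$$
Return the cheaper of $T_1$ and $T_2$. □

The inequality remains true if $B$ is replaced by any larger number. With the uniform costs used in the experiments of [12], we have $B\le n-1$. In that case the number $n-1-d(T)$ of arcs that need no changeover is within a constant factor of its maximum.

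### 4.4. Arbitrary pairs of arcs

Theorem 2 applies to all pairs of arcs, so the method extends beyond transitions. Give a non-negative weight to every unordered pair of distinct arcs, and let $\Delta$ be the maximum in-degree.

**Theorem 4.** *A randomized polynomial-time algorithm finds an arborescence whose expected collected weight is at least $1/(1344\Delta)$ of the maximum.*

*Proof.* Discard the pairs that conflict or have equal heads. Order every other pair as $(e,f)$ with $\ell(e)\ge\ell(f)$, so that $e\notin Q(f)$.

*Freeze* each node other than $r$ independently with probability 1/2, and assign to each frozen node a uniformly random entering arc. Call $(e,f)$ *live* if $f$ is an assigned arc and the head of $e$ is not frozen. Each pair is live with probability at least $1/(4\Delta)$.

For a set $\Pi$ of live pairs, let $y_\Pi(w)$ be the maximum, over the arcs $e$ entering $w$, of the total weight of the pairs of $\Pi$ with first arc $e$. Choosing a maximizing arc for every $w$ gives pairs of total weight $|y_\Pi|$ whose arcs have distinct heads.

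Let $T^*$ be optimal. If $\Pi$ is the set of live loose pairs, then $|y_\Pi|$ is at least the weight that $T^*$ collects from $\Pi$. Lemma 6(a) yields 1/48 of this weight.

For class $j$, let $\Pi_Z$ be the set of live tight pairs of that class served by $Z$. Apply Lemma 8 with $\mathcal V_Z=\{y_{\Pi_Z}\}$. Choose maximal sets from $T^*$ as in the proof of Theorem 3. The pairs of class $j$ in $T^*$ with a given first arc are all served by the same one. So the optimum in Lemma 8 is at least the weight of the live tight pairs of class $j$ in $T^*$. For each $w$, use the returned set and the entering arc that attain the maximum at $w$. Lemma 6(b) then yields $1/(6\cdot12)$ of that weight.

The best of the five arborescences collects at least $1/(48+4\cdot72)=1/336$ of the weight of the live pairs of $T^*$. Taking expectations completes the proof. □

A binary constraint satisfaction problem with $\Delta$ labels is the special case in which $r$ has $\Delta$ parallel arcs to each variable. Under the Unique Games Conjecture, the dependence on $\Delta$ is therefore optimal up to a factor $O(\log\Delta)$ [16].

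## 5. Formulations

The strengthened relaxation of [12] has a vector $x$ in the arborescence polytope and a variable $z_{ab}\ge0$ for each transition. Its constraints are
$$z_{ab}\ge x_a+x_b-1,\qquad\sum_a z_{ab}=x_b\quad(b\text{ not leaving }r).$$
One might hope to prove Theorem 3 by rounding it. This cannot be done, even after adding the inequalities $z_{ab}\le x_a$.

Take a ladder on a one-element set, with root $x_1$ and $n=4\kappa$ nodes. Write $v_i,w_i$ for the nodes of $V_i,W_i$, and add all arcs $(y_\kappa,v_i)$. Color these arcs and the rungs $(v_i,w_i)$ red, and the other arcs blue. Let a red–red transition cost 0 and every other transition cost 1. The saving is then 1 on the transitions $y_\kappa\to v_i\to w_i$ and 0 elsewhere.

**Proposition 1.** *On this instance every arborescence has saving at most 1, while the relaxation has a solution with saving $n/8$.*

*Proof.* If an arborescence contains $y_\kappa\to v_i\to w_i$, its path to $y_\kappa$ avoids $v_i$ and $w_i$. By $(*)$, this happens for at most one $i$.

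Let $T_1$ consist of the path $x_1,v_1,\dots,x_\kappa,v_\kappa$ and all arcs $(v_i,w_i)$ and $(w_i,y_i)$. Let $T_2$ consist of the path $x_1,y_1,w_2,y_2,\dots,y_\kappa$, all arcs $(y_\kappa,v_i)$ and $(v_i,x_{i+1})$, and the arc $(v_1,w_1)$. Average their vectors $(x,z)$. The result has saving 1/2.

For $i\ge2$, the arcs $a=(x_i,v_i)$, $a'=(y_\kappa,v_i)$ and $b=(v_i,w_i)$ all have value 1/2, with $z_{ab}=1/2$ and $z_{a'b}=0$. Exchanging these two $z$-values preserves every constraint and adds 1/2 to the saving. The total becomes $\kappa/2=n/8$. □

## 6. Conclusions

The changeover saving admits a constant-factor approximation on every digraph, with any number of colors and arbitrary non-negative costs. Together with Edmonds' algorithm and Theorem 1, this classifies the maximization of non-negative rewards on paths with $\lambda$ arcs. It is polynomial for $\lambda=1$, APX-complete for $\lambda=2$, and outside APX for every fixed $\lambda\ge3$ unless P = NP.

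Two questions remain. We have not optimized the constant, and for $\lambda=2$ the best ratio lies between $\mathrm e/(\mathrm e-1)$ and 1152. Also, Corollary 1 measures progress from the bound $B$ and does not bound $d(T)/\mathrm{opt}$. We do not know whether $B$ can be replaced by the cost of the worst arborescence, which would give MinCCA a constant differential approximation ratio.
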